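# On the Generalization of Eigenfunction Signs in Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers built from a Kernel-PCA eigenfunction computed on the training sample itself. For every kernel and every distribution, the sign of an empirical eigenfunction is shown to generalize like a classifier fixed in advance, up to a remainder of order $D\log n/(n\gamma)$. Here $D$ is the index of the eigenfunction and $\gamma$ its observed relative eigengap. The result assumes no margin, moment or dimension condition, and it applies when the eigenfunction does not converge. It fails for nonzero thresholds. A second bound needs no eigengap and depends on the margin only through its logarithm.

## 1 Introduction.

Kernel Principal Component Analysis (KPCA) [14] turns a sample into a list of functions, the eigenfunctions of the empirical covariance operator. These are usually passed on to another procedure. The simplest one splits the data according to the sign of one eigenfunction, as in two-way spectral clustering, and assigns new points by the same sign. Since the eigenfunction was computed from the sample, it is not clear that the quality of the split on the sample says anything about new points.

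Zwald and Blanchard [21] proved that, for a kernel bounded by $M$, the span of the first $D$ eigenfunctions is estimated with error of order $M/(\delta\sqrt n)$, where $\delta$ is the gap after the $D$-th eigenvalue. Their motivation was to control the complexity of learning procedures that use this random space, such as the Kernel Projection Machine [2]. They left that analysis to future work.

Eigenspace bounds have since been sharpened [9, 8] and extended to the supremum norm [20]. Foster et al. [6] derived generalization bounds for principal component regression from the stability of the eigenspace, assuming an eigengap and a Lipschitz loss. Lee and Wasserman [10] estimated the sign of an eigenfunction under a condition on the mass near the decision boundary. Precise error rates on the sample are known for mixture models [1, 19].

Arguments that pass through the distance between eigenfunctions meet two obstacles. First, the sign is discontinuous, so closeness is useless without a margin. Second, closeness often fails. There is no convergence at a multiple eigenvalue. In high dimension the eigenvectors are inconsistent [12], and the scores of training points exceed those of new points by a constant factor [11].

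We show that the sign generalizes in spite of both. With $R$ and $R_n$ the test and training errors, the $D$-th eigenfunction $f$ satisfies
$$|R(f)-R_n(f)|\lesssim \sqrt{\frac{\log n}{n}}+\frac{D\log n}{n\cdot(\text{observed relative gap})}$$
with high probability. The only assumption is that the sample is i.i.d. We know of no earlier distribution-free bound of this kind without a margin.

The proof counts the subsets of an enlarged sample that are entirely misclassified once they are deleted. Such counting is familiar from sample compression and scenario optimization [3], and was recently applied to support vector machines [7]. We combine it with the random-subset argument behind Tuza's set-pair inequality [18]. The new ingredient is that an eigenvalue problem with sign constraints has at most two solutions in a suitable spectral window, although such problems can have exponentially many solutions overall [15]. This is an analogue for eigenvectors of the unique solvability of positive definite linear complementarity problems [13, 17].

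The contributions of this paper are

- a margin-free generalization bound for the sign of every empirical eigenfunction, informative down to gaps of order $M\log n/n$;
- a gap-free bound that is logarithmic in the margin;
- examples showing that this gap threshold, and the complexity term of the gap-free bound, are optimal up to logarithms.

Section 2 presents the counting method and what it yields when combined with eigenspace perturbation. Section 3 contains the main results, and section 4 discusses their limits. All proofs are in the appendix.

## 2 First result.

**Notation.** Let $(X_i,Y_i)_{i\le n}$ be i.i.d. with law $P$ on $\mathcal X\times\{-1,1\}$. The labels are arbitrary and KPCA does not use them. Let $k$ be a kernel with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi$. Measurability is taken for granted.

A sample is an indexed family, so repeated points count separately. For a finite sample $V$ put
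$$A_V=\sum_{i\in V}\varphi(X_i)\otimes\varphi(X_i).$$
Its eigenvalues, completed by zeros, are $\mu_1(V)\ge\mu_2(V)\ge\dots$, and $\mu_0(V)=+\infty$. The nonzero ones are those of the Gram matrix of $V$. They do not decrease when points are added.

For the training sample $S$, the empirical covariance operator is $C_n=A_S/n$, with eigenvalues $\widehat\lambda_j=\mu_j(S)/n$. The span of its first $D$ eigenfunctions is $\widehat S_D$. The observed gaps are
$$\widehat\delta_D=\widehat\lambda_D-\widehat\lambda_{D+1},\qquad \widetilde\delta_D=\min(\widehat\delta_{D-1},\widehat\delta_D).$$
For a real function $f$ let
$$R(f)=P(Yf(X)\le0),\qquad R_n(f)=\tfrac1n\#\{i: Y_if(X_i)\le 0\}.$$
When $\sup_x k(x,x)\le M$, we write $R_n^\tau(f)$ for the fraction of training points with $Y_if(X_i)\le\tau\sqrt M$. Throughout, $\xi>0$ is a confidence parameter and $c$ is a positive absolute constant.

**A first bound.** A *rule* attaches to each sample $S$ of size $n$, regardless of its order, a possibly empty family $\mathcal G(S)$ of subsets of $\mathcal X\times\{-1,1\}$. These will be the error regions of classifiers that do well on $S$. In a sample $U$ of size $n+l$, a subset $G$ of size $l$ is a *witness* if its points all lie in one member of $\mathcal G(U\setminus G)$.

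**Lemma 1** *Let $l\ge1$ and $s\ge0$ be integers, and $p=l/(s+l)$. Suppose that no sample of size $n+l$ contains more than $Wp^{-l}(1-p)^{-s}$ witnesses. Then for all $\rho>0$,*
$$\mathbb P\big(\exists\,\Gamma\in\mathcal G(S):P(\Gamma)\ge\rho\big)\le 3W\sqrt l\,\Big(\frac{s+l}{n\rho}\Big)^l .$$

Deleting $l$ points moves $\widehat S_D$ only slightly, by the perturbation theorem of [21]. This gives a first way to count witnesses.

**Theorem 2** *Assume $\sup_xk(x,x)\le M$ and put $\Lambda_D=\xi+(D+6)\log(2n+1)$. With probability at least $1-e^{-\xi}$, the following holds for all $D$ and all integers $l\ge\Lambda_D$ such that $\tau:=4lM/(n\widehat\delta_D)<1$. For every unit $w\in\widehat S_D$ and every $t\in\mathbb R$,*
$$R(w+t)\le\Big(1+\frac{2\Lambda_D}{l}\Big)\Big(R_n^\tau(w+t)+\frac ln\Big).$$

**Remark about the Margin:** a margin of order $M/(n\widehat\delta_D)$ cannot be avoided here. Let $Y$ be uniform, with $Z=1$ if $Y=1$ and $Z=1-1/(4n)$ otherwise. Let $I$ be independent and uniform on $\{1,\dots,n^3\}$, and take $\varphi(X)=(Z,e_I)$, so that $M=2$.

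With probability tending to one, the $I_i$ are distinct and both labels occur. The Gram matrix is then $zz^\top+\mathrm{Id}$ with $z=(Z_i)$, so $\widehat\delta_1\ge1/2$. Put $\alpha=(1+\|z\|^{-2})^{1/2}$. The first unit eigenfunction equals $\alpha Z_i$ at training points and $Z/\alpha$ at points with an unseen $I$. Since $\alpha^2(1-1/(4n))>1$, all these new points score below all training points. The threshold midway between the two training classes has $R_n^\tau=0$ for $\tau=1/(12n)$, and yet $R\ge(1-n^{-2})/2$.

Thus a bounded kernel and a constant gap do not by themselves control the error of a classifier built on an eigenfunction. A margin-free result has to use a property specific to the threshold zero.

## 3 Improved Result.

A classical identity suggests what this property is. If $f$ and $f'$ are the $D$-th eigenfunctions with and without the point $X_i$, then
$$\big(\mu_D(S)-\mu_D(S\setminus\{i\})\big)\langle f,f'\rangle=f(X_i)f'(X_i).$$
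Once $f$ and $f'$ are aligned, a point can therefore inflate its own score but cannot reverse it. We need a version of this fact for many points at once.

**Theorem 3** *Let $T\subset U$ be finite samples and $D\ge1$. Call a unit $f\in\mathcal H$ admissible if there are a set $S$ with $T\subset S\subset U$ and a number $\mu$ such that*
$$A_Sf=\mu f,\qquad \mu_{D+1}(U)<\mu<\mu_{D-1}(T),$$
$$Y_if(X_i)\ge0\ \text{ for } i\in S\setminus T,\qquad Y_if(X_i)\le0\ \text{ for } i\in U\setminus S .$$
*There are at most two admissible functions.*

The sizes of the values $f(X_i)$ play no role in this statement. It leads to our main theorem.

**Theorem 4** *Let the kernel and the distribution be arbitrary, and put $L=\xi+\log(2n)$. With probability at least $1-e^{-\xi}$, for every $D$ with $\widetilde\delta_D>0$ and both unit eigenfunctions $f$ of $C_n$ associated with $\widehat\lambda_D$,*
$$R(f)\le R_n(f)+c\sqrt{\frac{R_n(f)\,L}{n}}+c\,\frac{D\widehat\lambda_D}{\widetilde\delta_D}\,\frac Ln, \tag{1}$$
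$$|R(f)-R_n(f)|\le c\sqrt{\frac Ln}+c\,\frac{D\widehat\lambda_D}{\widetilde\delta_D}\,\frac Ln. \tag{2}$$

Apart from the factor $D\widehat\lambda_D/\widetilde\delta_D$ in the last term, (1) is Bernstein's inequality for $2n$ classifiers fixed in advance. The right-hand sides are observable. The index $D$ and the sign of $f$ may be chosen after seeing the labels.

For a bounded kernel $D\widehat\lambda_D\le\operatorname{tr}C_n\le M$, so the remainder is at most $cML/(n\widetilde\delta_D)$. It vanishes for gaps much larger than $M\log n/n$, whereas the eigenspace bound of [21] needs gaps much larger than $M/\sqrt n$.

The dimension does not appear. In a spiked model with dimension proportional to $n$ and one spike above the detection threshold, the first relative gap is of constant order [12]. Then (2) gives the rate $\sqrt{\log n/n}$, although the eigenvector is inconsistent. For white Gaussian data in the same regime the relative gap is of order $n^{-2/3}$ [16], and (2) still tends to zero.

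The theorem also covers the multiple eigenvalues at which, as noted in [21], eigenspaces fail to converge.

**Corollary 5** *Fix $P$ with $\mathbb E\,k(X,X)^2<\infty$. Suppose that the $D$-th eigenvalue of the true covariance operator is positive, with any multiplicity. Then the $D$-th empirical eigenfunction satisfies $|R(f)-R_n(f)|=O_{\mathbb P}(\log n/\sqrt n)$.*

**Removing the Gap.** At finite sample size, the gap can be exchanged for a very small margin.

**Theorem 6** *Assume $\sup_xk(x,x)\le M$. With probability at least $1-e^{-\xi}$, the following holds for all $\tau,\gamma\in(0,1]$ and every unit eigenfunction $f$ of $C_n$ with eigenvalue $\widehat\lambda>0$. Put*
$$d=\#\{j\ge 1:\widehat\lambda_j>(1-\gamma)\widehat\lambda\},\qquad L'=\xi+d\log(2n/\tau).$$
*Then*
$$R(f)\le R_n^\tau(f)+c\sqrt{\frac{R_n^\tau(f)\,L'}{n}}+c\,\frac{L'}{\gamma n}. \tag{3}$$

With $\gamma=1/2$ we always have $d\le2M/\widehat\lambda$. If the empirical eigenvalues decay like a power of their index, $d$ is of the order of the index of $f$. The usual margin bound in $\mathcal H$ has a remainder of order $1/(\tau\sqrt n)$. In (3), any fixed power $\tau=n^{-a}$ costs only a constant factor, and the remainder vanishes as long as $\log(2n/\tau)=o(n/d)$.

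For the first eigenfunction, a bound up to a constant factor needs neither a margin nor a lower bound on the gap.

**Proposition 7** *Let the kernel and the distribution be arbitrary, and let $f$ be the first empirical eigenfunction, with any data-dependent sign. For an integer $s\ge0$, let $\mathcal E_s$ be the event that $\widehat\lambda_1>\widehat\lambda_2$ and $Y_if(X_i)<0$ for at most $s$ training points. Then*
$$\mathbb E\big[P(Yf(X)<0)\,\mathbf 1_{\mathcal E_s}\big]\le 2e\,\frac{s+1}{n+1}.$$

The last statement shows that the spectral terms in Theorems 4 and 6 are needed.

**Proposition 8** *There are kernels with $M=1$ and distributions with the following properties.*

*(a) With probability tending to one as $n\to\infty$, some eigenfunction $f$, of index $D$, has $\widetilde\delta_D\ge1/(5n)$, $R_n(f)=0$ and $R(f)\ge1/2$.*

*(b) Given $2\le q\le n$, the operator $C_n$ has rank at most $q$, so that $d\le q$ in Theorem 6, and for $\tau=(2n)^{-3}$,*
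$$\mathbb E\sup_f\big(R(f)-R_n^\tau(f)\big)_+\ge c^{-1}\sqrt{q/n}.$$
*The supremum is over unit eigenfunctions with positive eigenvalue.*

**Comment about the Centered Case.** In centered KPCA one diagonalizes the empirically centered covariance operator, and the score is an eigenfunction minus its sample mean. Theorem 4 and Proposition 7 hold for these scores, with the eigenvalues of the centered operator. The changes to the proofs are given at the end of the appendix.

## 4 Conclusion and Discussion

The route to generalization proposed in [21] runs through the convergence of the eigenspace. For the sign of an eigenfunction, convergence is unnecessary: the training error estimates the test error at multiple eigenvalues and in high dimension, with no assumption on the mass near the decision boundary. For bounded kernels, the gap at which this guarantee begins is $M/n$, up to a logarithm. For other thresholds a margin is required even when the gap is constant.

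Several questions remain. We have not proved an additive bound that is free of both the gap and the margin; Proposition 7 loses a constant factor and concerns only the first eigenfunction. Proposition 8(a) locates the threshold for the gap, but does not show that the remainder in (2) is sharp for larger gaps. Finally, Theorem 3 treats one eigenfunction at a time. It does not cover rules that combine several signs, or degree-normalized Laplacians.

## A Appendix: proofs.

**Proof of Lemma 1.** Let $\pi$ be the probability to be bounded. By exchangeability, the expected number of witnesses in an i.i.d. sample of size $n+l$ is $\binom{n+l}{l}$ times the probability that the last $l$ points form one. Conditioning on the first $n$ points shows that this probability is at least $\pi\rho^l$. The lemma follows from
$$\binom{n+l}{l}\ge\frac{n^l}{l!}\ge\frac{(en/l)^l}{3\sqrt l},\qquad p^{-l}(1-p)^{-s}\le\Big(\frac{e(s+l)}{l}\Big)^l. \qquad\square$$

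**Proof of Theorem 2.** We use Theorem 3 of [21]. If $A$ and $A+B$ are positive, $\Delta$ is the gap after the $D$-th eigenvalue of $A$, and $\|B\|_{HS}<\Delta/4$, then the projectors on their first $D$ eigenvectors differ by at most $2\|B\|_{HS}/\Delta$. As noted in section 4 of that paper, the other eigenvalues need not be simple.

Fix $D\le n$, $l\ge\Lambda_D$ and $s$ with $s+l\le n$. When $\tau<1$, let $\mathcal G(S)$ consist of the regions $\{(x,y):y(w(x)+t)\le0\}$ with $w\in\widehat S_D$ of unit norm and $nR_n^\tau(w+t)\le s$. Otherwise let it be empty.

Let $G\subset U$ be a witness, with associated $S=U\setminus G$, $w$, $t$ and $\tau$. Let $\Pi$ be the projector on the first $D$ eigenvectors of $A_U$. Since $\|A_G\|_{HS}\le lM$, we have $\|w-\Pi w\|\le\tau/2$. Hence the set
$$F=\{i\in U: Y_i(\Pi w(X_i)+t)\le\tau\sqrt M/2\}$$
contains $G$ and at most $s$ other points.

The set $F$ is cut out by a homogeneous halfspace from the vectors $(Y_i\Pi\varphi(X_i),Y_i,1)$. These depend only on $U$ and lie in a space of dimension $D+2$. By Sauer's lemma there are at most $W=(2n+1)^{D+2}$ such sets. So the number of witnesses is at most $W\binom{s+l}{l}\le Wp^{-l}(1-p)^{-s}$.

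Apply Lemma 1 with $n\rho=(s+l)(1+2\Lambda_D/l)$. Since $e^x\le1+2x$ on $[0,1]$, the failure probability is at most $3W\sqrt n\,e^{-\Lambda_D}\le n^{-3}e^{-\xi}$. Sum over $(D,s,l)$. The case $s+l>n$ is trivial. $\square$

**Proof of Theorem 3.** Let $K$ be the Gram matrix of $U$. On $\mathbb R^U$ put $Q_z(a,b)=a^\top(K-z\,\mathrm{Id})b$ and $Q_z(a)=Q_z(a,a)$.

To an admissible $f$, with its $S$ and $\mu>0$, attach the vector $u_i=f(X_i)\mathbf 1_{i\in S}$. Then $\sum_iu_i\varphi(X_i)=\mu f$, so $u\ne0$ and $(Ku)_j=\mu f(X_j)$ for all $j\in U$. Thus $(K-\mu\,\mathrm{Id})u$ vanishes on $S$ and equals $\mu f(X_j)$ outside $S$. In particular,
$$Q_\mu(u,v)=0\quad\text{for every $v$ supported in $S$, including $v=u$.} \tag{4}$$
If $f'$ is also admissible, with $S'$, $\mu'$ and $u'$, then
$$Q_{\mu'}(u,u')=\mu'\sum_{j\in S\setminus S'}f(X_j)f'(X_j)\le0, \tag{5}$$
because $S\setminus S'$ is contained in both $S\setminus T$ and $U\setminus S'$.

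Assume that an admissible function exists. Let $E_+$ be the span of the first $D-1$ eigenvectors of the Gram matrix of $T$, extended by zeros. Let $E_-$ be the span of the eigenvectors of $K$ of index greater than $D$. For every admissible value $\mu$, the form $Q_\mu$ is positive definite on $E_+$ and negative definite on $E_-$. So the sum $E_+\oplus E_-$ is direct and has codimension at most one. Let $\ell$ be a linear form with this kernel.

We claim that $\ell(u)\ne0$. Otherwise $u=v+y$ with $v\in E_+$ and $y\in E_-$. By (4), $Q_\mu(y)=Q_\mu(u-v)=Q_\mu(v)$. This forces $v=y=0$, contradicting $u\neq0$.

Among any three admissible functions there are therefore two, $f$ and $f'$, with $\ell(u)\ell(u')>0$. Name them so that $\mu\ge\mu'$. For some $t>0$ we can write $u-tu'=v+y$ with $v\in E_+$ and $y\in E_-$. Since $v$ is supported in $T\subset S\cap S'$, (4) and (5) give
$$Q_{\mu'}(y)=Q_{\mu'}(u-v)-2t\,Q_{\mu'}(u,u')\ \ge\ Q_\mu(u-v)=Q_\mu(v).$$
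Again $v=y=0$. Hence $u=tu'$ and $\mu f=t\mu'f'$. Both functions have unit norm, so $f=f'$. $\square$

To apply Theorem 3 without a bound on the kernel, we must control the eigenvalues when points are deleted or added. The *leverages of order $m$* of a sample $V$ are $h_i=\sum_{a\le m}(u^a_i)^2$. Here $u^1,\dots,u^m$ are orthonormal leading eigenvectors of the Gram matrix of $V$, or all its eigenvectors if $m>|V|$. The leverages sum to at most $m$.

**Lemma 9** *Let $1\le j\le m$ be integers, $0<\eta<1$ and $I\subset V$. If $\sum_{i\in I}h_i\le j\eta$, then*
$$\mu_{m-j+1}(V\setminus I)\ge(1-\eta)\mu_m(V).$$

**Proof of Lemma 9.** We may assume $\mu_m(V)>0$. Let $F$ be the span of the eigenfunctions of $A_V$ corresponding to $u^1,\dots,u^m$. Evaluation on $V$ maps $F$ bijectively onto the span of these vectors. On that span, the form $a\mapsto\sum_{i\in I}a_i^2$ has trace at most $j\eta$, so at most $j-1$ of its eigenvalues exceed $\eta$. Hence, on a subspace of $F$ of dimension $m-j+1$,
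$$\sum_{i\in V\setminus I}f(X_i)^2\ge(1-\eta)\sum_{i\in V}f(X_i)^2\ge(1-\eta)\mu_m(V)\|f\|^2 .$$
The min-max principle concludes. $\square$

Given $(m,j,\eta)$, call a set $G$ of additional points *tame* for $S$ if
$$\mu_{m-j+1}(S)\ge(1-\eta)\mu_m(S\cup G).$$
Subsets of tame sets are tame. A witness $G\subset U$ is called tame if it is tame for $U\setminus G$.

**Lemma 10** *Let $1\le b\le l$ be integers and $0<\rho\le1$, with $l/(n\rho)\le j\eta/(11m)$. Outside an event of probability at most $4e^{-b}$, the sample $S$ has the following property. For every $\Gamma$ with $P(\Gamma)\ge\rho$, a set of $l$ independent points drawn from $P(\cdot\mid\Gamma)$ is tame with probability at least $2^{-b-2}$.*

**Proof of Lemma 10.** Let $H$ consist of $r=\lceil3l/\rho\rceil\le4l/\rho$ new independent points with law $P$. Say that $H$ *succeeds* if $H\setminus B$ is tame for some $B\subset H$ with $|B|<b$.

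By exchangeability we may fix $V=S\cup H$ and regard $H$ as a uniform $r$-subset of $V$. For each $B\subset V$, fix leverages $h^B$ of order $m$ of $V\setminus B$. For $I\subset V$ define
$$Z(I)=\sum_{\substack{i_1,\dots,i_b\in I\\ \text{distinct}}}\ \prod_{t=1}^bh_{i_t}^{\{i_1,\dots,i_{t-1}\}} .$$
Summing first over $i_b$, then over $i_{b-1}$, and so on, gives $Z(V)\le m^b$. Each tuple lies in $H$ with probability at most $(r/n)^b$, so $\mathbb EZ(H)\le(rm/n)^b$.

If $H$ fails, Lemma 9 applied to $V\setminus B$ shows that $\sum_{i\in H\setminus B}h_i^B>j\eta$ for every $B\subset H$ with $|B|<b$. The same order of summation then gives $Z(H)>(j\eta)^b$. By Markov's inequality, $H$ fails with probability at most
$$\Big(\frac{rm}{nj\eta}\Big)^b\le(4/11)^b\le e^{-b}.$$
A second use of Markov's inequality shows that, outside an event of probability $4e^{-b}$, the conditional probability of success given $S$ is at least $3/4$.

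Fix such an $S$ and a set $\Gamma$ with $P(\Gamma)\ge\rho$. The number of points of $H$ in $\Gamma$ is binomial with mean at least $3l$, so it is at least $3l$ with probability at least $1/2$. On this event, choose $G$ uniformly among the $l$-subsets of the first $3l$ such points. Conditionally on this event, $G$ is an i.i.d. sample from $P(\cdot\mid\Gamma)$.

With probability at least $1/4$, this event occurs and $H$ succeeds, with some set $B$. Given such an $H$, the set $G$ avoids $B$, and is therefore tame, with probability at least
$$\prod_{t=0}^{b-1}\Big(1-\frac{l}{3l-t}\Big)\ge2^{-b}. \qquad\square$$

The next lemma fixes the parameters for both main proofs. From now on $b=\lceil\xi+\log(16n^4)\rceil$.

**Lemma 11** *Let $W\ge1$, $\kappa\ge22m/(j\eta)$ and an integer $s_0\ge0$ be given. Put*
$$\Lambda=3b+\log W,\quad s=\max(s_0,\lceil\kappa\Lambda\rceil),\quad l=\big\lceil\min(\sqrt{s\Lambda},s/\kappa)\big\rceil,\quad p=\frac l{s+l}.$$
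*Then $p\le2/\kappa$. Consider a rule such that, if $s+l\le n$, no sample of size $n+l$ contains more than $Wp^{-l}(1-p)^{-s}$ tame witnesses. With probability at least $1-5e^{-b}$, every $\Gamma\in\mathcal G(S)$ satisfies*
$$nP(\Gamma)\le s_0+4\sqrt{s_0\Lambda}+12\kappa\Lambda. \tag{6}$$

**Proof of Lemma 11.** We have $b\le\Lambda\le l\le2\min(\sqrt{s\Lambda},s/\kappa)$, and therefore $p\le2/\kappa$. Define $\rho$ by $n\rho=(s+l)(1+2\Lambda/l)$. Then
$$n\rho=s+l+2\Lambda s/l+2\Lambda\le s+4\sqrt{s\Lambda}+4\kappa\Lambda .$$
This is at most the right side of (6), because either $s=s_0$ or $s\le2\kappa\Lambda$. We may thus assume $\rho\le1$, which implies $s+l\le n$.

Lemma 10 applies, since $l/(n\rho)\le p\le j\eta/(11m)$. Repeat the proof of Lemma 1, counting only tame witnesses and discarding the exceptional samples of Lemma 10. The factor $\rho^l$ becomes $2^{-b-2}\rho^l$. As $((s+l)/(n\rho))^l\le e^{-\Lambda}$, the probability that some $\Gamma\in\mathcal G(S)$ has $P(\Gamma)\ge\rho$ is at most
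$$4e^{-b}+12\sqrt n\,2^b\,We^{-\Lambda}\le5e^{-b}. \qquad\square$$

**Proof of Theorem 4.** Fix $D,g\in\{1,\dots,n\}$ and $s_0\in\{0,\dots,n-1\}$. In Lemma 11 take
$$m=D+1,\quad j=1,\quad\eta=\frac1{2g},\quad\kappa=88Dg,\quad W=4.$$
Write $\Gamma_f=\{(x,y):yf(x)\le0\}$. Let $\mathcal G(S)$ be empty unless $\widetilde\delta_D\ge\widehat\lambda_D/g>0$. In that case, let it consist of those $\Gamma_f$ that contain at most $s$ training points, where $f$ is a unit $D$-th eigenfunction.

Fix $U$ of size $n+l$. For each tame witness $G$, put $S=U\setminus G$ and $\mu=\mu_D(S)$. Choose a corresponding $f$, and let $E\subset S$ be the set of its training errors. Tameness gives
$$\mu_{D+1}(U)\le\frac{1-1/g}{1-1/(2g)}\,\mu<\mu. \tag{7}$$

Let $J\subset U$ contain each index independently with probability $p$, and put $T=U\setminus J$. Let $h_i$ be the leverages of order $D-1$ of $S$, which are zero if $D=1$. Consider the event
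$$\Omega_G=\Big\{G\subset J,\quad J\cap E=\emptyset,\quad\sum_{i\in J\cap S}h_i\le\frac1{4g}\Big\}.$$
The first two conditions have probability at least $p^l(1-p)^s$. Given them, the sum in the third has mean at most $pD\le1/(44g)$. By Markov's inequality,
$$\mathbb P(\Omega_G)\ge\tfrac12\,p^l(1-p)^s. \tag{8}$$

On $\Omega_G$ we have $T=S\setminus J$. If $D\ge2$, Lemma 9 gives
$$\mu_{D-1}(T)\ge\Big(1-\frac1{4g}\Big)\Big(1+\frac1g\Big)\mu>\mu,$$
and for $D=1$ we have $\mu_0(T)=\infty$. Moreover $Y_if(X_i)>0$ on $S\setminus T$, and $Y_if(X_i)\le0$ on $U\setminus S$. Together with (7), this shows that $f$ is admissible for $(T,U)$.

On $\Omega_G$, the set $G$ consists exactly of the points of $J$ that lie in $\Gamma_f$. So for a given $J$, distinct witnesses whose events occur give distinct admissible functions. By Theorem 3, at most two of the events $\Omega_G$ occur together, and hence $\sum_G\mathbb P(\Omega_G)\le2$. By (8), there are at most $4p^{-l}(1-p)^{-s}$ tame witnesses. Lemma 11 applies.

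The same argument works for the regions $\{yf(x)<0\}$, since the sign constraints of Theorem 3 are not strict. A union bound over both kinds of region and all $(D,g,s_0)$ has total probability at most $10n^3e^{-b}\le e^{-\xi}$.

On the complementary event, take $g=\lceil\widehat\lambda_D/\widetilde\delta_D\rceil\le2\widehat\lambda_D/\widetilde\delta_D$, and let $s_0$ be the number of training points in the region considered. If $g>n$ or $s_0=n$, the corresponding inequality is trivial. Since $\Lambda\le cL$, (6) gives (1). Applied to the strict error region of $-f$, which is the complement of $\Gamma_f$, it gives the other half of (2). $\square$

**Proof of Corollary 5.** By Theorem 4 it suffices to show that $1/\widetilde\delta_D=O_{\mathbb P}(\sqrt n)$. Let the true $D$-th eigenvalue $\lambda$ have multiplicity $q$. Let $Z\in\mathbb R^q$ be the coordinates of $\varphi(X)$ in an orthonormal basis of its eigenspace.

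By [4], the empirical eigenvalues are consistent. Moreover, the $q$ variables $\sqrt n(\widehat\lambda_j-\lambda)$ associated with $\lambda$ converge jointly in law to the ordered eigenvalues of a centered Gaussian symmetric matrix $N$ with the covariance of $ZZ^\top$. It remains to check that $N$ almost surely has distinct eigenvalues.

The matrix $N$ has a density on the linear span $\mathcal L$ of the matrices $zz^\top-\lambda\,\mathrm{Id}$, with $z$ in the support of $Z$. Since $\mathbb EZZ^\top=\lambda\,\mathrm{Id}$, this support contains a basis $z_1,\dots,z_q$. As $\varepsilon\to0$, the $a$-th eigenvalue of $\sum_i\varepsilon^iz_iz_i^\top$ has exact order $\varepsilon^a$, so these eigenvalues are eventually distinct. This matrix differs from an element of $\mathcal L$ by a multiple of the identity. The discriminant is therefore a nonzero polynomial on $\mathcal L$, and it almost surely does not vanish at $N$. $\square$

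**Proof of Theorem 6.** Fix $d,g,a\in\{1,\dots,n\}$ and $s_0\in\{0,\dots,n-1\}$, and first let $\tau=e^{-a}$. In Lemma 11 take
$$m=2d,\quad j=d,\quad\eta=\frac1{2g},\quad\kappa=88g,\quad W=(5n/\tau)^{2d}.$$
Let $\mathcal G(S)$ consist of the regions $\Gamma_f$, where $f$ is a unit function such that

- $A_Sf=\mu f$, with $\mu>0$ and $\mu_{d+1}(S)\le(1-1/g)\mu$;
- the set $E=\{i\in S:Y_if(X_i)\le\tau\sqrt M\}$ has at most $s$ points.

Fix $U$ of size $n+l\le2n$, and choose such an $f$ for each tame witness. Since $1-1/g\le(1-\eta)^2$, tameness gives
$$\mu_{2d}(U)\le(1-\eta)\mu. \tag{9}$$
Draw $J$ as before and let $\Omega_G=\{G\subset J,\ J\cap E=\emptyset\}$. This event has probability at least $p^l(1-p)^s$.

Suppose that $\Omega_G$ and $\Omega_{G'}$ both occur, with $G\ne G'$. Put $v=f-f'$ and $\sigma=\sum_{i\in U}v(X_i)^2$. The set $S\setminus S'$ is not empty, and on it $Y_if(X_i)>\tau\sqrt M$ and $Y_if'(X_i)\le0$. Hence $\sigma>\tau^2M$. On this set and on $S'\setminus S$ we have $f(X_i)f'(X_i)\le0$, so
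$$\frac{\mu+\mu'}2\|v\|^2=\langle v,\mu f-\mu'f'\rangle=\sum_{i\in S}v(X_i)f(X_i)-\sum_{i\in S'}v(X_i)f'(X_i)\le\sigma. \tag{10}$$

Let $\Pi$ project on the first $2d$ eigenvectors of $A_U$, or on $\mathcal H$ if its dimension is smaller. Using (9) for both witnesses, and then (10),
$$\sigma=\langle v,A_Uv\rangle\le2nM\|\Pi v\|^2+(1-\eta)\frac{\mu+\mu'}2\|v\|^2\le2nM\|\Pi v\|^2+(1-\eta)\sigma .$$
It follows that $\|\Pi f-\Pi f'\|^2>\eta\tau^2/(2n)\ge\tau^2/(4n^2)$.

A subset of the unit ball of $\mathbb R^{2d}$ with this separation has at most $(1+4n/\tau)^{2d}\le W$ points. So at most $W$ of the events $\Omega_G$ occur together, and there are at most $Wp^{-l}(1-p)^{-s}$ tame witnesses. Lemma 11 applies, and the union bound costs $5n^4e^{-b}\le e^{-\xi}$.

For general $\tau$ and $\gamma$, take $a=\lfloor\log(1/\tau)\rfloor+1$, $g=\lceil1/\gamma\rceil$, $d$ as in the statement, and $s_0=nR_n^{e^{-a}}(f)\le nR_n^\tau(f)$. If $a>n$, $g>n$ or $s_0=n$, then (3) is trivial. Otherwise it follows from (6), since $\Lambda\le cL'$. $\square$

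**Proof of Proposition 7.** Take $l=1$ and $p=1/(s+1)$. If $\mu_1(S)>\mu_2(S)$, let $\mathcal G(S)$ consist of those regions $\{yf(x)<0\}$ that contain at most $s$ training points, where $f$ is a first unit eigenfunction. Otherwise let it be empty.

If $\{i\}$ is a witness, then $f(X_i)\ne0$, so $f$ lies outside the closed hyperplane $\varphi(X_i)^\perp$. On this hyperplane the quadratic forms of $A_U$ and $A_S$ agree. Since $\mu_1(S)>\mu_2(S)$, their supremum over its unit vectors is less than $\mu_1(S)$. Hence $\mu_2(U)<\mu_1(S)$, which is (7).

The counting argument of Theorem 4, with no leverage condition, now bounds the number of witnesses by $2p^{-1}(1-p)^{-s}\le2e(s+1)$. The expected number of witnesses is at least $n+1$ times the expectation in the statement. $\square$

**Proof of Proposition 8.** Let $Y=1$, let $X$ be uniform on $\{1,\dots,q\}$, and let $\varphi(a)=e_a-q^{-1}\mathbf 1$. Then $\mathcal H$ is the space of zero-sum vectors of $\mathbb R^q$. The operator $A_S$ is the compression to $\mathcal H$ of $\operatorname{diag}(n_a)$, where $n_a$ counts the occurrences of $a$.

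Let $\nu<\nu'$ be consecutive values among the counts. The function $\mu\mapsto\sum_a(n_a-\mu)^{-1}$ has exactly one zero $\mu$ in $(\nu,\nu')$. This is the only eigenvalue of $A_S$ in that interval, and it is simple. Its eigenfunction $f(a)\propto(n_a-\mu)^{-1}$ is positive exactly where $n_a\ge\nu'$.

(a) Take $q=2n$. The number $q_0$ of unseen values lies in $[n,2n]$. The number of values seen exactly once is concentrated around $e^{-1/2}n$, so it is at least $n/2$ with probability tending to one. Take $\nu=0$ and $\nu'=1$. Then $R_n(f)=0$ and $R(f)=q_0/q\ge1/2$. Also
$$\frac{n/2}{1-\mu}\le\frac{q_0}\mu=\sum_{a:\,n_a\ge1}\frac1{n_a-\mu}\le\frac n{1-\mu}.$$
Hence $1/2\le\mu\le4/5$, and every other eigenvalue of $A_S$ is at distance at least $1/5$ from $\mu$.

(b) Unless all counts equal $n/q$, choose $\nu\le n/q<\nu'$. Then
$$R(f)-R_n(f)=\frac12\sum_a\Big|\frac{n_a}n-\frac1q\Big|.$$
The right side vanishes in the excluded case. Each $n_a$ is binomial with variance $V\ge n/(2q)\ge1/2$ and fourth central moment at most $3V^2+V\le5V^2$. Hölder's inequality gives $\mathbb E|n_a-n/q|\ge\sqrt{V/5}$. So the right side has expectation at least $c^{-1}\sqrt{q/n}$.

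It remains to check the margin. One of $\nu,\nu'$ is at distance at least $1/2$ from $\mu$, and the positive and negative terms of $\sum_a(n_a-\mu)^{-1}$ balance. Hence each term is at most $2q$ in absolute value. After normalization, the positive values of $f$ are at least $1/(2nq^{3/2})>\tau$. Therefore $R_n^\tau(f)=R_n(f)$. $\square$

**The centered case.** Replace $\varphi(X_i)$ in $A_V$ by $\varphi(X_i)-\bar\varphi_V$, where $\bar\varphi_V$ is the mean over $V$. For a unit eigenfunction $w$ of $A_S$, the score is $f=w-\langle w,\bar\varphi_S\rangle$. The nonzero $\mu_j(V)$ are now the eigenvalues of the Gram form on zero-sum vectors supported in $V$. They remain monotone in $V$.

In the proof of Theorem 3, replace $\mathbb R^U$ by its zero-sum subspace. This subspace contains $u$, and $\sum_iu_i\varphi(X_i)=\mu w$. We have $(Ku)_j=\mu f(X_j)$ up to a constant independent of $j$, so (4) and (5) hold on this subspace. The argument again gives $u=tu'$, hence $w=w'$ and $t=\mu/\mu'$. Since $\|u\|^2=\mu$ and $\|u'\|^2=\mu'$, also $t^2=\mu/\mu'$, so $t=1$. The scores $f$ and $f'$ differ by a constant and agree on the support of $u$. They are therefore equal.

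Theorem 4 uses Lemma 9 only with $j=1$. Add $1/|V|$ to each leverage, which amounts to including the normalized constant vector among the $u^a$. The inequality in the proof of Lemma 9 then holds after adding any constant to the function, and minimizing over that constant gives the centered version. The leverages now sum to at most $m+1\le2m$, so it suffices to double $\kappa$. In Proposition 7, use the hyperplane $(\varphi(X_i)-\bar\varphi_S)^\perp$. $\square$
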